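# The metric entropy of pseudo-expectations

Claude

*Autonomous unpublished manuscript*

## Abstract

In their work on oblivious outliers, d'Orsi, Nasser, Novikov and Steurer bound the covering numbers of sets of pseudo-expectations by Sudakov minoration. For order-$p$ pseudo-moment tensors on the unit ball of $\mathbb R^n$, this gives metric entropy $\tilde O(n^{p/2}/\varepsilon^2)$ at Euclidean scale $\varepsilon$. We ask how large these sets really are.

We show that, for every fixed order $p$ and every sum-of-squares degree, the entropy is at most
$$O(n/\varepsilon^2)+\tilde O(1/\varepsilon^4).$$
The first term is already needed for true distributions. The second does not depend on the dimension, and its exponent $4$ is optimal for every order $p\ge3$ and every fixed degree. Thus pseudo-moments and true moments have the same entropy, up to a constant factor, down to scale roughly $n^{-1/2}$, and they separate below it.

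The basic semidefinite relaxation of sparse PCA obeys a different law, $\tilde\Theta(k/\varepsilon^3)$. As an application of the first bound, Huber loss minimization solves tensor PCA at signal strength $\tilde O(\sqrt n+\kappa^{1/4})/\alpha$, where $\kappa\le n^p$ is the total truncated variance of the noise and $\alpha$ is the inlier probability.

## 1 Introduction

For even $\ell$, a *degree-$\ell$ pseudo-expectation on the unit ball* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $\ell$ in $x\in\mathbb R^n$ such that
$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}f^2\ge0,\qquad \tilde{\mathbb E}\,g^2(1-\|x\|_2^2)\ge0$$
whenever $\deg f\le \ell/2$ and $\deg g\le\ell/2-1$. For $\ell\ge p$, consider
$$\Omega_{n,p}=\operatorname{conv}\{x^{\otimes p}:\|x\|_2\le1\}\ \subseteq\ \tilde\Omega_{n,p,\ell}=\{\tilde{\mathbb E}\,x^{\otimes p}\}.$$
Sum-of-squares algorithms for tensor problems optimize over the second set in place of the first. Write $H(S,\varepsilon)$ for the *metric entropy* of $S$, the logarithm of the least number of Euclidean balls of radius $\varepsilon$ that cover it.

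The entropy of $\tilde\Omega_{n,p,\ell}$ plays a central role in [dNNS23], where the curvature of the Huber loss is controlled by a union bound over a net of pseudo-expectations. The net is obtained indirectly. Sum-of-squares certificates [HSS15] bound the Gaussian complexity by $\tilde O(n^{p/4})$, and Sudakov minoration then gives
$$H(\tilde\Omega_{n,p,\ell},\varepsilon)\le\tilde O(n^{p/2}/\varepsilon^2)\qquad(\ell\ge 2p-2).\tag{1.1}$$
For true moments, the Gaussian complexity is $O(\sqrt n)$, and the same argument gives $H(\Omega_{n,p},\varepsilon)\le O(n/\varepsilon^2)$.

The gap between $n^{p/4}$ and $\sqrt n$ is known to be real, which suggests that the gap between the two entropy bounds is real too. This leads to our question.

> *At a given accuracy, how many more pseudo-moment tensors are there than moment tensors?*

### 1.1 Results

Our main theorem shows that the excess entropy is bounded in terms of the accuracy alone.

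**Theorem 1.1 (Entropy of pseudo-moments).** *There is an absolute constant $C$ such that for all $n\ge1$, $p\ge2$, even $\ell\ge p$ and $0<\varepsilon\le1$,*
$$H(\tilde\Omega_{n,p,\ell},\varepsilon)\le C\left(\frac{p^2n}{\varepsilon^2}+\frac{p^5\log^7(2p/\varepsilon)}{\varepsilon^4}\right).$$

The bound holds at the lowest degree at which $\tilde{\mathbb E}x^{\otimes p}$ is defined, and hence for every stronger relaxation. The order $p$ appears in no exponent. At constant accuracy, the bound improves on (1.1) by a factor $n^{p/2-1}$.

Both terms are necessary.

**Theorem 1.2 (Lower bounds).** *Fix $p\ge3$, an even $\ell\ge p$ and $\delta>0$. There is $c>0$ such that, whenever $n^{-p/4}\le\varepsilon\le c$:*

1. $H(\Omega_{n,p},\varepsilon)\ge cn/\varepsilon^2$.
2. *If $p$ is even, then* $H(\tilde\Omega_{n,p,p},\varepsilon)\ge c/\varepsilon^4$.
3. $H(\tilde\Omega_{n,p,\ell},\varepsilon)\ge c/\varepsilon^{4-\delta}$.

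Parts 1 and 2 are proved directly. Part 3 uses a known sum-of-squares lower bound for random tensors (Fact 6.1). For fixed $p\ge3$ and $\ell$ we obtain the following picture.

| Scale | True moments | Pseudo-moments |
|---|---|---|
| $n^{-1/2}\log^4n\le\varepsilon\le c$ | $\Theta(n/\varepsilon^2)$ | $\Theta(n/\varepsilon^2)$ |
| $n^{-p/4}\le\varepsilon\le n^{-1/2}$ | $\Theta(n/\varepsilon^2)$ | $\varepsilon^{-4\pm o(1)}$ |

At $\varepsilon=n^{-p/4}$ the entropy reaches $n^{p-o(1)}$, and below that scale the volume bound $n^p\log(3/\varepsilon)$ takes over. So (1.1) has the correct exponent at this one scale only.

**Tensor principal component analysis.** Since the excess entropy lies at fine scales, noise of small Euclidean norm cannot exploit it. Call a random vector $\boldsymbol\xi$ *subgaussian* if $\mathbb E e^{\langle\boldsymbol\xi,u\rangle}\le e^{\|u\|_2^2/2}$ for all $u$. Its entries may be dependent. For $\kappa\ge2$ put
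$$\gamma(\kappa)=\sqrt n\log\kappa+\kappa^{1/4}\log^4\kappa .$$

**Theorem 1.3 (Certificates from total variance).** *If $\boldsymbol\xi\in(\mathbb R^n)^{\otimes p}$ is subgaussian and $\mathbb E\|\boldsymbol\xi\|_2^2\le\kappa$, then*
$$\mathbb E\sup_{M\in\tilde\Omega_{n,p,\ell}}|\langle\boldsymbol\xi,M\rangle|\le O_p(\gamma(\kappa)).$$

For $\kappa=n^p$ this is the bound of [HSS15] up to logarithms. For $\kappa\le n^2$, sum-of-squares certifies $\tilde O(\sqrt n)$ at every order. The estimator of [dNNS23] inherits the improvement without knowing $\kappa$.

**Theorem 1.4 (Robust tensor PCA).** *Let $\lambda>0$, let $K$ be a compact convex subset of $\{X\in\lambda\tilde\Omega_{n,p,\ell}:\|X\|_{\max}\le1\}$, and let $X^*\in K$. Let $\mathbf N$ have independent entries, symmetric about zero, with*
$$\mathbb P[|\mathbf N_i|\le1]\ge\alpha\ \text{ for all } i,\qquad \sum_i\mathbb E\min(\mathbf N_i^2,1)\le\kappa .$$
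*Let $\mathbf Z$ be obtained from $X^*+\mathbf N$ by changing at most $s$ entries adversarially. Then any minimizer $\hat{\mathbf X}$ over $K$ of the Huber loss $F_3(\mathbf Z-X)$ satisfies*
$$\mathbb E\|\hat{\mathbf X}-X^*\|_2^2\le O_p\big((\lambda\gamma(\kappa)+s)/\alpha\big).$$

For a spike $X^*=\lambda v^{\otimes p}$ with $\|v\|_2=1$ and entries bounded by $1$, the relative error is small once $\lambda\gg\gamma(\kappa)/\alpha$ and $s\ll\alpha\lambda^2$. The guarantee in [dNNS23] requires $\lambda\gtrsim n^{p/4}/\alpha$ for every $\kappa$.

**Sparse principal component analysis.** The other relaxation in [dNNS23] encodes $k$-sparse unit vectors. Its second moment matrices lie in the feasible set of the basic semidefinite program,
$$\mathcal S_{n,k}=\Big\{M\in\mathbb R^{n\times n}:M\succeq0,\ \operatorname{Tr}M\le1,\ \sum_{i,j}|M_{ij}|\le k\Big\}.$$

**Theorem 1.5 (Entropy of the sparse PCA relaxation).** *Let $2\le k\le n$ and $1/k\le\varepsilon\le1$. Then*
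$$H(\mathcal S_{n,k},\varepsilon)\le O(k\log^2n/\varepsilon^3).$$
*There is an absolute constant $c>0$ such that if also $\varepsilon\le c$ and $n\ge k/\varepsilon$, then $H(\mathcal S_{n,k},\varepsilon)\ge ck/\varepsilon^3$.*

For comparison, the certificates of [dNNS23] give $O(k^2\log n/(t\varepsilon^2))$ at degree $4t$. True distributions on $k$-sparse unit vectors give $O(k\log n/\varepsilon^2)$.

**Comparison with other results on the size of relaxations.** Earlier work mostly measures a relaxation by its volume or mean width. Examples are sums of squares [Ble06], states with positive partial transpose [AS06], and pseudo-moment tensors [HSS15, BGL17, HKP+17, PR20]. These quantities bound the entropy through Sudakov minoration but do not determine it. We know of no earlier improvement on the power of $n$ in (1.1) at constant degree.

After [dNNS23], the closest work is [Ney25, Appendix G]. It bounds the entropy of a semidefinite relaxation of the planted submatrix problem, in order to give evidence that minimax estimation over convex bodies is computationally hard.

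We do not determine the optimal logarithmic factors, nor the dependence on $\ell$ when $\ell$ grows with $1/\varepsilon$. The lower bound in Theorem 1.5 concerns only the basic relaxation.

## 2 Techniques

Let $M=\tilde{\mathbb E}x^{\otimes p}$ and $D\approx1/\varepsilon^2$. In this overview we ignore logarithms.

**Truncation.** Directions in which $x^{\otimes j}$ has second pseudo-moment below $1/D$ contribute at most $\varepsilon$ to $M$. So we may first project $x$ onto a $D$-dimensional subspace, which takes $nD$ bits to specify. Applying (1.1) there gives $n/\varepsilon^2+\varepsilon^{-p-2}$.

We can instead keep truncating, as in the tensor-train decomposition [Ose11]. Project $x\otimes x$ onto $D$ dimensions, tensor the result with $x$, project again, and so on. In the end $M$ becomes a $D\times D$ matrix, which costs $D^2=\varepsilon^{-4}$ bits.

The obstacle is the cost of the subspaces. A general $D$-dimensional subspace of $\mathbb R^D\otimes\mathbb R^D$ takes $D^3$ bits, and we can afford only $D^2$.

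**Sampling without a distribution.** The subspace we need captures the large eigenvalues of a matrix $\rho=\tilde{\mathbb E}(u\otimes x)(u\otimes x)^{\mathsf T}$. For a true distribution one would use the span of about $D$ samples $u\otimes x$, each described by $2D$ numbers. A pseudo-expectation has no samples.

We can, however, draw a Gaussian matrix $\mathbf G$ with the same second moments as $ux^{\mathsf T}$. Because the variables commute,
$$\tilde{\mathbb E}\,u_ix_ju_kx_l=\mathbb E\,\mathbf G_{ij}\mathbf G_{kl}=\mathbb E\,\mathbf G_{il}\mathbf G_{kj}.$$
This gives two unbiased estimators of $\rho$. Suppose $u$ and $x$ are isotropic unit vectors in $\mathbb R^d$, with $d\le D$. The first estimator has rank one and spectral norm about $1$. The second is the operator $X\mapsto\mathbf GX^{\mathsf T}\mathbf G$, whose norm is only about $1/d$.

Hence $D^2/d^2$ copies of the second estimator approximate $\rho$ to spectral error $1/D$. Each copy has $d^2$ entries, so the total cost is $D^2$, whatever $d$ is. The general case reduces to this one by splitting the spectra of the two marginals dyadically.

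The passage from sampling to covering is Maurey's empirical method. Related random sums have been used to compress quantum channels [LW17] and to construct quantum expanders [LY23]. For sparse PCA we use entrywise sampling instead, as in [AM07, AHK06].

## 3 Preliminaries

**Notation.** Random variables are in boldface. We write $\|\cdot\|_2$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the spectral norm. The orthogonal projector onto $U$ is $P_U$, and $P^\perp=I-P$. The symbol $\lesssim$ hides an absolute constant, and $\lesssim_p$ one that depends on $p$. Standard tools are collected in Appendix A.

The Huber loss is $F_h(X)=\sum_if_h(X_i)$, where $f_h(t)=t^2/2$ for $|t|\le h$ and $f_h(t)=h|t|-h^2/2$ otherwise.

**Partial transposes.** For a symmetric matrix $\rho$ on $\mathbb R^a\otimes\mathbb R^b$, define its partial transpose and its two marginals by
$$\rho^\Gamma_{(i,j),(k,l)}=\rho_{(i,l),(k,j)},\qquad A_{ik}=\sum_j\rho_{(i,j),(k,j)},\qquad B_{jl}=\sum_i\rho_{(i,j),(i,l)}.$$
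Let
$$\mathcal P(a,b)=\{\rho:\rho\succeq0,\ \rho^\Gamma\succeq0,\ \operatorname{Tr}\rho\le1\}.$$
Compression to a product subspace $E\otimes F$ preserves these three conditions. The marginals of the compression are dominated by the compressions of $A$ to $E$ and of $B$ to $F$.

**Pseudo-expectations.** We use the Cauchy–Schwarz inequality $(\tilde{\mathbb E}fg)^2\le\tilde{\mathbb E}f^2\cdot\tilde{\mathbb E}g^2$. Also, if $h$ is a sum of squares with $\deg h+2r\le\ell$, then
$$\tilde{\mathbb E}\,h\|x\|_2^{2r}\le\tilde{\mathbb E}h,\tag{3.1}$$
because $1-\|x\|_2^{2r}=(1-\|x\|_2^2)\sum_{i<r}\|x\|_2^{2i}$.

**Lemma 3.1 (Truncation).** *Let $q=\lceil p/2\rceil$, and let $\tilde{\mathbb E}$ be a pseudo-expectation on the unit ball of degree at least $2q$. If $w$ is a vector of forms of degree $j\le q$, then*
$$\|\tilde{\mathbb E}\,w\otimes x^{\otimes(p-j)}\|_2^2\le\|\tilde{\mathbb E}ww^{\mathsf T}\|.$$
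*In particular, taking $w=1$ gives $\|\tilde{\mathbb E}x^{\otimes p}\|_2\le1$.*

*Proof.* Put $\eta=\|\tilde{\mathbb E}ww^{\mathsf T}\|$, $y=x^{\otimes(q-j)}$ and $z=x^{\otimes(p-q)}$. For every matrix $X$ with $\|X\|_2=1$, Lagrange's identity and (3.1) give
$$\tilde{\mathbb E}\langle X,w\otimes y\rangle^2\le\tilde{\mathbb E}\|X^{\mathsf T}w\|_2^2\|y\|_2^2\le\tilde{\mathbb E}\|X^{\mathsf T}w\|_2^2\le\eta.$$
By Cauchy–Schwarz, $\|\tilde{\mathbb E}(w\otimes y)z_i\|_2^2\le\eta\,\tilde{\mathbb E}z_i^2$ for each coordinate $z_i$. Now sum over $i$ and use $\tilde{\mathbb E}\|z\|_2^2\le1$. ∎

## 4 Covering theorem

This section proves Theorem 1.1. The main step is to show that the subspaces discussed in Section 2 can be chosen from a small family.

**Theorem 4.1 (Few subspaces suffice).** *Let $D\ge2$ and $a,b\le D$. There is a family of $\exp(O(D^2\log^3D))$ subspaces of $\mathbb R^a\otimes\mathbb R^b$, each of dimension at most $D$, such that for every $\rho\in\mathcal P(a,b)$ some member $U$ satisfies*
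$$\|P_U^\perp\rho P_U^\perp\|\lesssim\frac{\log^2D}{D}.$$

We first handle matrices with bounded marginals.

**Lemma 4.2 (Sampling).** *Let $D\ge2$, $a,b\le D$ and $\mu,\nu\in[1/D,4]$. The set of $\rho\in\mathcal P(a,b)$ with marginals $A\preceq\mu I$ and $B\preceq\nu I$ can be covered by*
$$\exp\big(O(a\mu\cdot b\nu\cdot D^2\log^3D)\big)$$
*balls of radius $1/D$ in spectral norm.*

*Proof.* For $G\in\mathbb R^{a\times b}$, let $T_G$ be the symmetric matrix with entries $(T_G)_{(i,j),(k,l)}=G_{il}G_{kj}$. It represents the map $X\mapsto GX^{\mathsf T}G$. Hence
$$T_G^2=GG^{\mathsf T}\otimes G^{\mathsf T}G,\qquad \|T_G\|=\|G\|^2,$$
$$\|T_G-T_{G'}\|\le(\|G\|_2+\|G'\|_2)\|G-G'\|_2.\tag{4.1}$$

Since $\rho^\Gamma\succeq0$, we can write $\rho^\Gamma=\sum_r\operatorname{vec}(G_r)\operatorname{vec}(G_r)^{\mathsf T}$. Then $\sum_rG_rG_r^{\mathsf T}=A$ and $\sum_rG_r^{\mathsf T}G_r=B$. Let $\mathbf G=\sum_r\mathbf g_rG_r$ with independent standard Gaussians $\mathbf g_r$. We have $\mathbb ET_{\mathbf G}=\rho$ and $\mathbb E\|\mathbf G\|_2^2\le1$.

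*Variance.* Wick's formula gives
$$\mathbb ET_{\mathbf G}^2=A\otimes B+\sum_{r,t}G_rG_t^{\mathsf T}\otimes G_r^{\mathsf T}G_t+\sum_{r,t}G_rG_t^{\mathsf T}\otimes G_t^{\mathsf T}G_r.$$
Writing $\sum_k(X_k\otimes I)(I\otimes Y_k)$ as a block row times a block column shows that
$$\Big\|\sum_kX_k\otimes Y_k\Big\|^2\le\Big\|\sum_kX_kX_k^{\mathsf T}\Big\|\cdot\Big\|\sum_kY_k^{\mathsf T}Y_k\Big\|.$$
For each of the two sums in Wick's formula,
$$\sum_kX_kX_k^{\mathsf T}=\sum_rG_rBG_r^{\mathsf T}\preceq\mu\nu I,\qquad \sum_kY_k^{\mathsf T}Y_k=\sum_rG_r^{\mathsf T}AG_r\preceq\mu\nu I.$$
Therefore $\|\mathbb ET_{\mathbf G}^2\|\le3\mu\nu$.

*Concentration.* Take independent copies $\mathbf G^{(1)},\dots,\mathbf G^{(s)}$. Integrating the tail bound in Fact A.4(2) gives
$$\big(\mathbb E\max_t\|\mathbf G^{(t)}\|^4\big)^{1/2}\lesssim\max(\mu,\nu)\log(sD).$$
So by Fact A.4(1),
$$\mathbb E\Big\|\frac1s\sum_tT_{\mathbf G^{(t)}}-\rho\Big\|\lesssim\sqrt{\frac{\mu\nu\log D}{s}}+\frac{\max(\mu,\nu)\log D\,\log(sD)}{s}.$$
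Choose $s=\lceil C_0\mu\nu D^2\log^2D\rceil$ with $C_0$ a large absolute constant. Since $\max(\mu,\nu)\le\mu\nu D$, the expectation is at most $1/(8D)$. By two applications of Markov's inequality, some realization satisfies both
$$\Big\|\frac1s\sum_tT_{G^{(t)}}-\rho\Big\|\le\frac1{2D}\qquad\text{and}\qquad\sum_t\|G^{(t)}\|_2^2\le2s.$$

*Counting.* This realization lies in the ball of radius $\sqrt{2s}$ in $\mathbb R^{sab}$. By (4.1), the map $(G^{(t)})_t\mapsto\frac1s\sum_tT_{G^{(t)}}$ is $(2\sqrt{2s}/s)$-Lipschitz on that ball. Take a net of the ball of radius $\sqrt{2s}/(8D)$ and size at most $(24D)^{sab}$. Its image does not depend on $\rho$, and it contains a point within $1/D$ of $\rho$. Finally, $s\lesssim\mu\nu D^2\log^2D$ because $\mu\nu D^2\ge1$. ∎

*Proof of Theorem 4.1.* We assign each $\rho$ a label, and each label a subspace.

Fix a Euclidean $1/D$-net of the positive semidefinite $a\times a$ matrices of trace at most $1$, of size at most $(3D)^{a^2}$. Let $A_0$ be a net point closest to the marginal $A$, and put $\hat A=A_0+I/D$. Then
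$$A\preceq\hat A,\qquad\hat A\succeq I/D,\qquad\operatorname{Tr}\hat A\le2.$$
For $0\le i\le\lceil\log_2(2D)\rceil$, put $\mu_i=2^i/D$. Let $E_i$ be the span of the eigenvectors of $\hat A$ with eigenvalues in $(\mu_i/2,\mu_i]$, and let $a_i=\dim E_i$. These spaces decompose $\mathbb R^a$, and $\sum_ia_i\mu_i\le4$. Define $\hat B$, $\nu_j$, $F_j$ and $b_j$ from the second marginal in the same way.

Let $\rho_{ij}$ be the compression of $\rho$ to $E_i\otimes F_j$. It lies in $\mathcal P(a_i,b_j)$, with marginals at most $\mu_iI$ and $\nu_jI$. The label of $\rho$ consists of $\hat A$, $\hat B$ and, for each $(i,j)$, a ball from Lemma 4.2 that contains $\rho_{ij}$. The logarithm of the number of labels is at most
$$O(D^2\log D)+O(D^2\log^3D)\sum_{i,j}a_i\mu_i\,b_j\nu_j=O(D^2\log^3D).$$

For each label that occurs, fix one $\rho'$ with that label and set $\sigma=\bigoplus_{i,j}\rho'_{ij}$. Let $U$ be the span of the eigenvectors of $\sigma$ with eigenvalues above $1/D$. Since $\sigma\succeq0$ and $\operatorname{Tr}\sigma\le1$, we have $\dim U\le D$.

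Let $J=O(\log^2D)$ be the number of pairs $(i,j)$. Every $\rho$ with the same label satisfies
$$\rho\preceq J\bigoplus_{i,j}\rho_{ij}\preceq J\Big(\sigma+\frac2DI\Big).$$
The first inequality is Cauchy–Schwarz for the form $\rho$. The second holds because $\|\rho_{ij}-\rho'_{ij}\|\le2/D$. Hence $\|P_U^\perp\rho P_U^\perp\|\le3J/D$. ∎

*Proof of Theorem 1.1.* Let $M=\tilde{\mathbb E}x^{\otimes p}$ and $q=\lceil p/2\rceil$.

*Step 1: removing the dimension.* Put $\delta=\varepsilon/(8p)$. An $n\times n$ Gaussian matrix has expected spectral norm at most $2\sqrt n$. By Fact A.2(2), the Euclidean unit ball of $\mathbb R^{n\times n}$ therefore has a $\delta$-net in spectral norm of size $\exp(O(n/\delta^2))$.

The matrix $\Sigma=\tilde{\mathbb E}xx^{\mathsf T}$ satisfies $\|\Sigma^{1/2}\|_2\le1$. Pick a net point $R$ with $\|R-\Sigma^{1/2}\|\le\delta$. Let $P$ project onto the left singular vectors of $R$ with singular values above $\delta$. Then $d:=\operatorname{rank}P\le\delta^{-2}$ and $\|P^\perp\Sigma^{1/2}\|\le2\delta$.

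Lemma 3.1 with $w=P^\perp x$ gives $\|(P^\perp\otimes I)M\|_2\le2\delta$. Since $M$ is symmetric, projecting one mode at a time yields
$$\|M-P^{\otimes p}M\|_2\le2p\delta=\varepsilon/4.$$
Moreover, $1-\|Px\|_2^2=1-\|x\|_2^2+\|P^\perp x\|_2^2$. So $P^{\otimes p}M$ lies in the copy of $\tilde\Omega_{d,p,\ell}$ over the range of $P$. It follows that
$$H(\tilde\Omega_{n,p,\ell},\varepsilon)\le O(p^2n/\varepsilon^2)+\max_{d\le\delta^{-2}}H(\tilde\Omega_{d,p,\ell},3\varepsilon/4).\tag{4.2}$$

*Step 2: a chain of subspaces.* Now let $x$ have $d\le\delta^{-2}$ coordinates. Put $D=\lceil C_1p^2\varepsilon^{-2}\log^2(2p/\varepsilon)\rceil$. For a large absolute constant $C_1$, we have $d\le D$, and the error in Theorem 4.1 is at most $(\varepsilon/4p)^2$.

We construct subspaces $V_j\subseteq(\mathbb R^d)^{\otimes j}$ of dimension at most $D$, with projectors $Q_j$, for $j=1,\dots,q$. Start with $V_1=\mathbb R^d$. Given $V_{j-1}$, put $u=Q_{j-1}x^{\otimes(j-1)}$ and
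$$\rho=\tilde{\mathbb E}(u\otimes x)(u\otimes x)^{\mathsf T},$$
viewed as a matrix on $V_{j-1}\otimes\mathbb R^d$. It is positive semidefinite because $j\le q$. It equals its partial transpose because the variables commute. Its trace is at most $\tilde{\mathbb E}\|x\|_2^{2j}\le1$.

Let $V_j\subseteq V_{j-1}\otimes\mathbb R^d$ be the subspace that Theorem 4.1 provides for $\rho$. The family it comes from depends only on $V_{j-1}$. So at most $\exp(O(pD^2\log^3D))$ chains occur.

The vector $w=(Q_{j-1}\otimes I-Q_j)x^{\otimes j}$ satisfies $\tilde{\mathbb E}ww^{\mathsf T}=P_{V_j}^\perp\rho P_{V_j}^\perp$. By Lemma 3.1,
$$\|(Q_{j-1}\otimes I)M-(Q_j\otimes I)M\|_2\le\varepsilon/(4p),$$
where each identity acts on all remaining modes. Summing gives
$$\|M-(Q_j\otimes I)M\|_2\le j\varepsilon/(4p)\qquad(1\le j\le q).$$
By symmetry, the same bound holds when $Q_j$ acts on the last $j$ modes. Since $1\le p-q\le q$,
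$$\|M-(Q_q\otimes Q_{p-q})M\|_2\le\varepsilon/4.$$

*Step 3: the remaining matrix.* The tensor $(Q_q\otimes Q_{p-q})M$ lies in the unit ball of $V_q\otimes V_{p-q}$, a space of dimension at most $D^2$. Taking an $\varepsilon/2$-net of this ball for each chain gives
$$H(\tilde\Omega_{d,p,\ell},3\varepsilon/4)\le O(pD^2\log^3D)+D^2\log(6/\varepsilon)\lesssim\frac{p^5\log^7(2p/\varepsilon)}{\varepsilon^4}.$$
Together with (4.2), this proves the theorem. ∎

## 5 Applications

### 5.1 Tensor PCA with oblivious outliers

An entropy bound, unlike a bound for one particular noise distribution, passes to Lipschitz images and to all subgaussian vectors.

**Lemma 5.1.** *Let $S\subseteq\tilde\Omega_{n,p,\ell}$, and let $\varphi:S\to\mathbb R^m$ be $1$-Lipschitz. If $\boldsymbol\xi\in\mathbb R^m$ is subgaussian and $\mathbb E\|\boldsymbol\xi\|_2^2\le\kappa$, then*
$$\mathbb E\sup_{M,M'\in S}\langle\boldsymbol\xi,\varphi(M)-\varphi(M')\rangle\lesssim_p\gamma(\kappa).$$

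*Proof.* The set $\varphi(S)$ has diameter at most $2$, and $H(\varphi(S),t)\le H(\tilde\Omega_{n,p,\ell},t/2)$. Apply Fact A.3 with $\delta=\kappa^{-1/4}$, and then Theorem 1.1. Up to a factor depending on $p$, the expectation is at most
$$\delta\sqrt\kappa+\int_\delta^1\left(\frac{\sqrt n}{t}+\frac{\log^{7/2}(4p/t)}{t^2}\right)dt\lesssim_p\gamma(\kappa).\qquad∎$$

Theorem 1.3 follows by taking $\varphi$ to be the identity, since $0\in\tilde\Omega_{n,p,\ell}$.

*Proof of Theorem 1.4.* As in [dNNS23], we compare the gradient of the loss with its curvature. Let $\boldsymbol\Delta=X^*-\hat{\mathbf X}$, so that $\|\boldsymbol\Delta\|_{\max}\le2$.

Because $f_3$ is $3$-Lipschitz, each entry contributes at most $6$ in absolute value to the difference between the losses at $\hat{\mathbf X}$ and $X^*$. This holds with or without corruption. The optimality of $\hat{\mathbf X}$ therefore gives
$$F_3(\mathbf N+\boldsymbol\Delta)-F_3(\mathbf N)\le12s.$$
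Since $f_3$ is convex, and quadratic on $[-3,3]$,
$$f_3(\mathbf N_i+\boldsymbol\Delta_i)-f_3(\mathbf N_i)\ge f_3'(\mathbf N_i)\boldsymbol\Delta_i+\tfrac12\mathbf 1[|\mathbf N_i|\le1]\,\boldsymbol\Delta_i^2.$$

Put $\boldsymbol\xi_i=f_3'(\mathbf N_i)/3$ and $\boldsymbol\zeta_i=\mathbb P[|\mathbf N_i|\le1]-\mathbf 1[|\mathbf N_i|\le1]$. Writing $\odot$ for the entrywise product, we obtain
$$\frac\alpha2\|\boldsymbol\Delta\|_2^2\le12s-3\langle\boldsymbol\xi,\boldsymbol\Delta\rangle+\frac12\langle\boldsymbol\zeta,\boldsymbol\Delta\odot\boldsymbol\Delta\rangle.$$
Each of $\boldsymbol\xi$ and $\boldsymbol\zeta$ has independent centered entries in $[-1,1]$, and so is subgaussian. In both, the $i$-th entry has variance at most $\mathbb E\min(\mathbf N_i^2,1)$.

On $K/\lambda$, the map $M\mapsto X^*-\lambda M$ is $\lambda$-Lipschitz, and its entrywise square is $4\lambda$-Lipschitz. Both vanish at $M=X^*/\lambda$. By Lemma 5.1, each inner product has expected absolute value $O_p(\lambda\gamma(\kappa))$. ∎

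### 5.2 Sparse PCA

The relaxation in [dNNS23] includes the constraints $s_i^2=s_i$, $s_ix_i=x_i$, $\sum_is_i=k$ and $\|x\|_2^2=1$. At degree at least four, they imply
$$|\tilde{\mathbb E}x_ix_j|=|\tilde{\mathbb E}(x_is_j)(x_js_i)|\le\tfrac12\tilde{\mathbb E}(x_i^2s_j+x_j^2s_i).$$
Summing over $i,j$ shows that $\tilde{\mathbb E}xx^{\mathsf T}\in\mathcal S_{n,k}$.

*Proof of the upper bound in Theorem 1.5.* It suffices to bound $H(\mathcal S_{n,k},5\varepsilon)$ for $1/(5k)\le\varepsilon\le1$.

Let $M\in\mathcal S_{n,k}$, and let $R$ index its rows of $\ell_1$-norm greater than $\varepsilon$. Then $|R|\le k/\varepsilon$. Let $M^\circ$ be $M$ with the rows and columns in $R$ set to zero.

Let $\mathbf Y$ equal $k\operatorname{sign}(M^\circ_{ij})e_ie_j^{\mathsf T}$ with probability $|M^\circ_{ij}|/k$, and $0$ with the remaining probability. Then $\mathbb E\mathbf Y=M^\circ$ and $\|\mathbf Y\|\le k$. Both $\mathbb E\mathbf Y\mathbf Y^{\mathsf T}$ and $\mathbb E\mathbf Y^{\mathsf T}\mathbf Y$ are diagonal, with entries at most $k\varepsilon$. By Fact A.4(1), some average of $t=\lceil Ck\log n/\varepsilon^3\rceil$ values of $\mathbf Y$ is within $\varepsilon^2$ of $M^\circ$ in spectral norm.

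Label $M$ by $R$ and this average. The number of labels is at most
$$(n+1)^{k/\varepsilon}(2n^2+1)^t=\exp\big(O(k\log^2n/\varepsilon^3)\big).$$
For each label fix a representative $L\in\mathcal S_{n,k}$. Let $U$ be spanned by $\{e_i:i\in R\}$ and the eigenvectors of $L^\circ$ with eigenvalues above $\varepsilon^2$. Then $\dim U\le k/\varepsilon+\varepsilon^{-2}\le6k/\varepsilon$.

If $M$ has this label and $v\perp U$ is a unit vector, then
$$v^{\mathsf T}Mv=v^{\mathsf T}M^\circ v\le v^{\mathsf T}L^\circ v+2\varepsilon^2\le3\varepsilon^2.$$
Hence $\|MP_U^\perp\|_2\le\|M^{1/2}\|_2\|M^{1/2}P_U^\perp\|\le\sqrt3\,\varepsilon$, and so $\|M-P_UMP_U\|_2\le4\varepsilon$.

The positive semidefinite matrices on $U$ of trace at most $1$ have Gaussian complexity $O(\sqrt{\dim U})$. By Fact A.2(1), their entropy at scale $\varepsilon$ is $O(k/\varepsilon^3)$. Taking such a cover for each label completes the proof. ∎

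## 6 Lower bounds

### 6.1 Tensors

Throughout, $c$ is small enough in terms of the fixed parameters, so $1/\varepsilon$ and $n$ are large. For $d\le n$, padding with zeros embeds $\tilde\Omega_{d,p,\ell}$ isometrically in $\tilde\Omega_{n,p,\ell}$.

*Proof of Theorem 1.2(1).* Choose $p$ disjoint blocks of $m=\lfloor n/p\rfloor$ coordinates. Let $R=\lfloor c_0/\varepsilon^2\rfloor$, with $c_0=c_0(p)$ small. Since $\varepsilon^{-2}\le n^{p-1}$, there is a set $\mathcal I\subseteq[m]^{p-1}$ of size $R$.

Given sign vectors $\sigma_I\in\{\pm1\}^m$ for $I\in\mathcal I$, consider the uniform distribution on the unit vectors
$$p^{-1/2}\big(e_{i_1},\dots,e_{i_{p-1}},\sigma_I/\sqrt m\big),\qquad I=(i_1,\dots,i_{p-1})\in\mathcal I.$$
In its moment tensor, the entry with indices $I$ in the first $p-1$ blocks and $j$ in the last block equals $p^{-p/2}\sigma_{I,j}/(R\sqrt m)$.

So a coordinate projection of $\Omega_{n,p}$ contains a cube of dimension $Rm$ whose vertices have norm $p^{-p/2}R^{-1/2}\ge4\varepsilon$. Fact A.5 gives entropy at least $Rm/3-\log2\ge cn/\varepsilon^2$. ∎

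For part 2 we perturb a well-conditioned moment matrix, following [BGL17].

*Proof of Theorem 1.2(2).* Let $p=2q$, and view symmetric $p$-tensors on $\mathbb R^d$ as $d^q\times d^q$ matrices.

We first check that every such $M\succeq0$ of trace $1$ lies in $\tilde\Omega_{d,p,p}$. It defines a functional on forms of degree $p$. Extend the functional to lower even degrees by multiplying by powers of $\|x\|_2^2$, and to odd degrees by zero. The extension respects the equation $\|x\|_2^2=1$. Modulo this equation, any $f$ of degree at most $q$ is a sum $f_1+f_2$ of forms of degrees $q$ and $q-1$. Hence
$$\tilde{\mathbb E}f^2=\tilde{\mathbb E}f_1^2+\sum_i\tilde{\mathbb E}(x_if_2)^2\ge0.$$
Mixing with evaluation at $0$ extends the claim to all traces at most $1$.

Let $M_0$ be the moment tensor of the uniform distribution on the sphere, and put $\theta=(d+p)^{-q}$. For a symmetric $q$-tensor $F$ and a standard Gaussian vector $\mathbf g$, keeping only the top Hermite component gives
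$$\langle F,M_0F\rangle=\frac{\mathbb E\langle F,\mathbf g^{\otimes q}\rangle^2}{\mathbb E\|\mathbf g\|_2^{2q}}\ge\frac{q!\,\|F\|_2^2}{(d+p)^q}\ge\theta\|F\|_2^2.$$
So for every symmetric tensor $S$ with $\|S\|\le\theta$, the matrix $(M_0+S)/2$ is positive semidefinite with trace at most $1$. It therefore lies in $\tilde\Omega_{d,p,p}$.

Let $\mathbf W$ be the symmetrization of a standard Gaussian tensor. It is a standard Gaussian vector in a space of dimension $N\ge d^p/p!$. As an average of Gaussian matrices, it satisfies $\mathbb E\|\mathbf W\|\le2d^{q/2}$. With $t=\theta/(4d^{q/2})$, it follows that $(M_0+t\mathbf W)/2\in\tilde\Omega_{d,p,p}$ with probability at least $1/2$.

Any ball of radius $\sqrt N/5$ has Gaussian measure at most $(\sqrt e/5)^N\le e^{-N}$. Thus
$$H(\tilde\Omega_{d,p,p},\,t\sqrt N/10)\ge N-\log2.$$
Here $t\sqrt N/10\ge c_1d^{-p/4}$ for some $c_1=c_1(p)\in(0,1]$. Taking $d=\lfloor(c_1/\varepsilon)^{4/p}\rfloor\le n$ proves the claim. ∎

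For higher degrees we use the following result. Nothing but part 3 of Theorem 1.2 depends on it.

**Fact 6.1** ([HKP+17, Theorem 1.4]). *Fix $p\ge3$, an even $\ell\ge p$ and $\eta>0$. For all large $d$, a standard Gaussian tensor $\mathbf W\in(\mathbb R^d)^{\otimes p}$ satisfies*
$$\mathbb E\sup_{M\in\tilde\Omega_{d,p,\ell}}\langle\mathbf W,M\rangle\ge d^{p/4-\eta}.$$

In [HKP+17] this is stated for the smaller set defined by $\|x\|_2^2=1$, with an outline of the proof. A detailed pseudo-calibration analysis, with an approximate norm constraint, is given in [PR20].

*Proof of Theorem 1.2(3).* Theorem 1.1 lets us locate the scale responsible for this Gaussian complexity. Fix $\eta\in(0,1/8)$, and put $\varepsilon_0=d^{-p/4-2\eta}$ and $\varepsilon_1=d^{-p/4+2\eta}$.

Apply Fact A.3 with cutoff $\varepsilon_0$, and bound the integral above $\varepsilon_1$ by Theorem 1.1. With Fact 6.1, this gives
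$$d^{p/4-\eta}\lesssim_p\varepsilon_0d^{p/2}+\varepsilon_1\sqrt{H(\tilde\Omega_{d,p,\ell},\varepsilon_0)}+\sqrt d\log d+\varepsilon_1^{-1}\log^4d.$$
All terms on the right except the second are $o(d^{p/4-\eta})$. Hence $H(\tilde\Omega_{d,p,\ell},\varepsilon_0)\gtrsim_pd^{p-6\eta}$ for large $d$.

Take $d=\lfloor\varepsilon^{-1/(p/4+2\eta)}\rfloor$. Then $d\le n$ and $\varepsilon_0\ge\varepsilon$. The resulting exponent of $1/\varepsilon$ is $(p-6\eta)/(p/4+2\eta)$, which exceeds $4-\delta$ for small $\eta$. ∎

### 6.2 Sparse PCA

*Proof of the lower bound in Theorem 1.5.* Put $D=\lfloor1/(64\varepsilon^2)\rfloor$ and $d=\lfloor k\sqrt D/4\rfloor$. Since $\varepsilon\ge1/k$, we have $d\le k^2/32$ and $d+D\le k/\varepsilon\le n$. For $G\in\{\pm1\}^{d\times D}$, let
$$M_G=ZZ^{\mathsf T},\qquad Z=\begin{pmatrix}I_D/\sqrt{2D}\\ G/\sqrt{2dD}\end{pmatrix}.$$
Then $M_G\succeq0$ and $\operatorname{Tr}M_G=1$.

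For uniformly random $\mathbf G$, the inner product of two distinct rows has expected absolute value at most $\sqrt D$. Using $k\ge1/c$, we get
$$\mathbb E\sum_{i,j}|(M_{\mathbf G})_{ij}|\le1+\sqrt d+\frac d{2\sqrt D}\le\frac k2.$$
By Markov's inequality, $M_G\in\mathcal S_{n,k}$ for at least half of all $G$.

The lower-left block of $M_G$ is $G/(2D\sqrt d)$, which has norm $1/(2\sqrt D)\ge4\varepsilon$. Fact A.5 now gives $H(\mathcal S_{n,k},\varepsilon)\ge dD/3-\log2\ge ck/\varepsilon^3$. ∎

## A Additional tools

**Fact A.1 (Volume bound).** For $\varepsilon\le1$, every subset of the unit ball of $\mathbb R^m$ contains an $\varepsilon$-net of itself of size at most $(3/\varepsilon)^m$.

**Fact A.2 (Sudakov minoration and its dual; [LT91, Section 3.3]).** Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^m$.

1. Every bounded $S\subseteq\mathbb R^m$ satisfies $H(S,\varepsilon)\lesssim\varepsilon^{-2}\big(\mathbb E\sup_{u\in S}\langle\mathbf g,u\rangle\big)^2$. The expectation is the *Gaussian complexity* of $S$.
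2. For every norm $\|\cdot\|_*$, the Euclidean unit ball contains an $\varepsilon$-net of itself in that norm of size $\exp\big(O(\varepsilon^{-2}(\mathbb E\|\mathbf g\|_*)^2)\big)$.

**Fact A.3 (Dudley's bound; [Wai19, Theorem 5.22]).** If $\boldsymbol\xi$ is subgaussian, $S$ has diameter at most $2$ and $0<\delta\le1$, then
$$\mathbb E\sup_{u,v\in S}\langle\boldsymbol\xi,u-v\rangle\lesssim\delta\,\mathbb E\|\boldsymbol\xi\|_2+\int_\delta^1\sqrt{H(S,t)}\,dt.$$

**Fact A.4 (Matrix concentration).**

1. ([Tro15a, Theorem II]) Let $\mathbf Y_1,\dots,\mathbf Y_s$ be independent copies of a random $m\times m$ matrix $\mathbf Y$, and let $v=\max(\|\mathbb E\mathbf Y\mathbf Y^{\mathsf T}\|,\|\mathbb E\mathbf Y^{\mathsf T}\mathbf Y\|)$. Then
$$\mathbb E\Big\|\frac1s\sum_t\mathbf Y_t-\mathbb E\mathbf Y\Big\|\lesssim\sqrt{\frac{v\log(2m)}s}+\frac{\log(2m)}s\big(\mathbb E\max_t\|\mathbf Y_t\|^2\big)^{1/2}.$$
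2. ([Tro15b, Theorem 4.1.1]) Let $\mathbf G$ be an $a\times b$ matrix with centered jointly Gaussian entries, and define $v$ in the same way. Then $\mathbb P[\|\mathbf G\|\ge t]\le(a+b)e^{-t^2/(2v)}$.

**Fact A.5 (Cubes).** If $S$ contains at least half of the points of $\{\pm r/\sqrt N\}^N$, then $H(S,r/4)\ge N/3-\log2$.

*Proof.* Two vertices in a common ball of radius $r/4$ differ in at most $N/16$ coordinates. By Hoeffding's inequality, such a ball contains at most an $e^{-N/3}$ fraction of the vertices. ∎
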